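# EXISTENCE OF ASYMPTOTICALLY CONSISTENT FIXED-WIDTH SEQUENTIAL CONFIDENCE INTERVALS UNDER I.I.D. SAMPLING

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\theta$ be a parameter, with values in a separable metric space, of a model for i.i.d. observations. We give a necessary and sufficient condition for the existence of sequential confidence sets of radius $d$ whose coverage reaches a given level, at every fixed law, as $d\to0$. The best attainable level is always one of $1,1/2,1/3,\dots,0$. For a Borel parameter on a Borel set of densities, it equals 1 if and only if every closed hypothesis about $\theta$ has a consistent test. If this set is also convex and $\theta$ is real and affine, the best level is 0 or 1. The results are applied to the value of a multiple regression function at a point.

*Key words and phrases:* Sequential confidence intervals, asymptotic consistency, consistent tests, piecewise continuity, regression function.

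## 1. Introduction

Let $Z_1,Z_2,\dots$ be independent observations with a common law $P$ in a model $\mathcal P$, and let $\theta(P)$ be a real parameter. A fixed-width procedure assigns to each $d>0$ a stopping time $N(d)$ and an interval $[T(d)-d,\,T(d)+d]$. Write $c(d,P)$ for the probability that this interval contains $\theta(P)$. The procedure is asymptotically consistent at level $\alpha$ if

$$\lim_{d\to0}c(d,P)=\alpha\qquad\text{for every }P\in\mathcal P. \tag{1.1}$$

Chow and Robbins [4] obtained (1.1) for a mean, Carroll [3] for a density at a point, and Isogai [9] for the regression function $m(x)=\mathrm E[Y\mid X=x]$. General sufficient conditions, based on functional limit theorems, are due to Glynn and Whitt [7] and to Blanchet, Glynn and Yang [2].

Isogai's recursive estimator is strongly consistent under continuity assumptions, whereas his proof of (1.1) uses two bounded derivatives. To know whether such a gap belongs to the method or to the problem, one must know for which pairs $(\mathcal P,\theta)$ any procedure at all can satisfy (1.1).

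The impossibility theorems of Bahadur and Savage [1], Singh [17] and Pfanzagl [15] do not decide this, since they concern uniform or locally uniform coverage. For a fixed law, Le Cam and Schwartz [14] characterized the existence of consistent estimators, and Dembo and Peres [5] and Ermakov [6] gave criteria for consistent tests. We know of no corresponding characterization for confidence intervals. Inverting consistent tests does not supply one, because the set of accepted values need not shrink.

In this paper we determine

$$\alpha^*=\sup_{\text{procedures}}\ \inf_{P\in\mathcal P}\ \liminf_{d\to0}c(d,P), \tag{1.2}$$

with randomization allowed. Property (1.1) can be achieved for every $\alpha\in(0,1)$ exactly when $\alpha^*=1$. The results are as follows.

1. In every model $\alpha^*$ is $0$ or $1/k$, where the integer $k$ is given by a topological condition. The same value governs ordinary fixed-sample intervals whose random length tends to zero.
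2. In a dominated model, $\alpha^*=1$ if and only if the model is a countable union of closed sets on each of which $\theta$ is continuous, in the topology generated by tests. Such decompositions also describe the attainable sample sizes.
3. For a Borel parameter on a Borel set of densities, $\alpha^*=1$ if and only if $\theta\in C$ can be tested consistently against $\theta\notin C$ for every closed $C$. This is our main result. The tests for different $C$ need not be related in any way. Testability of all intervals $C$ is not enough.
4. If that model is also convex and $\theta$ is affine, then $\alpha^*$ is 0 or 1, and one point hypothesis decides which. If a model is closed under countable mixtures, and $\theta$ is bounded and respects them, then asymptotic coverage can be converted into guaranteed coverage.
5. Let $m$ range over a translation invariant Banach space of bounded continuous functions, with the conditional law of $Y$ restricted only by moment conditions. Then $\alpha^*=1$ for $m(x)$ if the unit ball is equicontinuous, and $\alpha^*=0$ otherwise. Thus the gap in [9] can be narrowed but not closed.

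Several ideas come from earlier work. The topology is that of [14], and Lemma 2.1 follows the sequential reasoning of Hoeffding and Wolfowitz [8]. Increasing decompositions of a model are used for testing in [5] and [6], and for prediction by Wu and Santhanam [18]. Thresholds at $1/k$ occur in Pitt's theory of inductive inference [16].

The third result is a statistical analogue of the theorem of Jayne and Rogers [10] on maps between metric spaces, and our tree construction is modelled on proofs of that theorem (see [11]). We have no metric for our topology, and finite mixtures take the place of convergent sequences.

Section 2 contains the definitions and six lemmas. Section 3 contains the theorems and their application to regression.

## 2. Preliminaries and several lemmas

The observations take values in a standard Borel space, and $\theta$ maps $\mathcal P$ into a separable metric space $(\Theta,\rho)$. An independent uniform random variable is available at time zero.

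A *rule* $(N,T,R)$ consists of a stopping time $N$, finite a.s. under every $P\in\mathcal P$, together with a centre $T\in\Theta$ and a radius $R\ge0$ determined at time $N$. Its coverage is $P\{\rho(T,\theta(P))\le R\}$. A *procedure* is a family of rules $(N(d),T(d),d)$, $d>0$. We denote its coverage by $c(d,P)$ and define $\alpha^*$ by (1.2). A *shrinking sequence* is a sequence of rules $(n,T_n,R_n)$ with $R_n\to0$ in probability under every $P\in\mathcal P$.

A *test* is a measurable function $\varphi$ of finitely many observations, say $n$, with values in $[0,1]$. Put $P[\varphi]=\int\varphi\,dP^n$. A *basic set* is a finite intersection of sets $\{P\in\mathcal P:P[\varphi]>a\}$. The basic sets generate a Hausdorff topology on $\mathcal P$, and topological terms refer to it unless we say otherwise. It is coarser than the topology of the total variation distance $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

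A set $H\subset\mathcal P$ is *testable* if there are tests $\varphi_n$ of $n$ observations with $P[\varphi_n]\to0$ for $P\in H$ and $P[\varphi_n]\to1$ for $P\in\mathcal P\setminus H$. In that case

$$H=\bigcup_r\bigcap_{n\ge r}\{P:P[\varphi_n]\le1/2\}, \tag{2.1}$$

which is a countable union of closed sets.

We call $A\subset\mathcal P$ *$k$-regular* if, for every $\varepsilon>0$, the whole model $\mathcal P$ is covered by countably many basic sets $V$ such that $\theta(A\cap V)$ lies in a union of $k$ closed balls of radius $\varepsilon$. Our criterion is

(C$_k$) $\mathcal P$ is the union of an increasing sequence of $k$-regular sets.

We call $\theta$ *piecewise continuous* if $\mathcal P$ is a countable union of closed sets to each of which the restriction of $\theta$ is continuous.

The following conditions are imposed only where stated.

(M1) All $P\in\mathcal P$ have densities with respect to one $\sigma$-finite measure $\mu$.

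(M2) There are a complete separable metric space $W$ and a map $w\mapsto P_w$ of $W$ onto $\mathcal P$, continuous in total variation, such that $\theta_w=\theta(P_w)$ is continuous in $w$.

(M3) $\mathcal P$ is convex, and $\theta$ is real, affine and not constant.

(M4) $\mathcal P$ is closed under countable mixtures, $\theta$ is real and bounded, and $\theta(\sum\lambda_iP_i)=\sum\lambda_i\theta(P_i)$ for every such mixture.

*Remark 2.1.* Under (M1) the model is separable in total variation. Hence every family of basic sets has a countable subfamily with the same union.

Condition (M2) holds whenever $\mathcal P$ is a Borel or analytic subset of $L^1(\mu)$ and $\theta$ is Borel measurable. Indeed, $\mathcal P$ is then a continuous image of a Polish space, and a Borel map from that space into $\Theta$ is continuous for a finer Polish topology (Kechris [12], Theorem 13.11).

We record two consequences of the finiteness of $N$. Let $E$ be an event determined at time $N$. The larger event $E_n=E\cup\{N>n\}$ is determined at time $n$, so $Q(E_n)=Q[\varphi]$ for some test $\varphi$ of $n$ observations. Also $P(E_n)\le P(E)+P\{N>n\}$.

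First take $E=\{\rho(T(d),y)\le d+\varepsilon\}$, and let $n\to\infty$ and $\varepsilon\to0$. This shows that, along any net,

$$Q\to P\ \text{ and }\ \theta(Q)\to y\quad\text{imply}\quad\limsup c(d,Q)\le P\{\rho(T(d),y)\le d\}. \tag{2.2}$$

Next suppose that $\theta(P_1),\dots,\theta(P_J)$ are more than $2d$ apart and that $c(d,P_i)\ge\gamma$ for each $i$. The $J$ coverage events are disjoint, so one of them has $P$-probability at most $1/J$. Therefore

$$P\{N(d)>n\}\ge\gamma-J^{-1}-\max_i\|P_i^n-P^n\|. \tag{2.3}$$

**LEMMA 2.1.** *Let $O$ be the union of basic sets $V_1,V_2,\dots$, and let $\beta>0$. There is a sequential search which stops a.s. when $P\in O$, and names an index $I$ on stopping, such that*

$$P\{\text{the search stops and }P\notin V_I\}\le\beta\qquad\text{for all }P\in\mathcal P.$$

*Moreover, $\mathcal P\setminus O$ is testable.*

PROOF. At step $j$, estimate $P[\varphi]$ by an average over independent blocks for each of the finitely many tests defining $V_1,\dots,V_j$. By Chebyshev's inequality, a nonrandom number of observations makes all errors less than $1/j$ with probability at least $1-\beta2^{-j}$, whatever $P$ is.

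Say that step $j$ succeeds if, for some $i\le j$, the estimates satisfy all inequalities defining $V_i$ with margin $1/j$. Stop at the first success and name the least such $i$. A step with accurate estimates can only name a set containing $P$, which gives the bound.

If $P\in O$, every sufficiently late step with accurate estimates succeeds. The Borel–Cantelli lemma then shows that the search stops a.s. For the last assertion, reject when step $j(n)$ succeeds, where $j(n)\to\infty$ so slowly that this step needs at most $n$ observations. ∎

**LEMMA 2.2.** *Let $(N_j,T_j,R_j)$, $j\ge1$, be rules with $R_j\to0$ in probability under every $P\in\mathcal P$. Let $\gamma>1/(k+1)$ and $r\ge1$. Then the set $A$ of laws at which the coverage is at least $\gamma$ for all $j\ge r$ is $k$-regular.*

PROOF. Fix $\varepsilon>0$, and choose $\beta\in(0,1)$ with $(1-\beta)k/(k+1)\ge1-\gamma$. Partition $\Theta$ into Borel sets $S_1,S_2,\dots$ of diameter at most $\varepsilon$. For $j\ge r$, $n\ge1$ and rationals $a_1,\dots,a_n$ with sum greater than $1-\beta$, put

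$$E_i=\{N_j\le n,\ R_j\le\varepsilon,\ T_j\in S_i\},\qquad V=\{Q:Q(E_i)>a_i\text{ for all }i\le n\}.$$

There are countably many such $V$, and they are basic. They cover $\mathcal P$: given $P$, choose $j$ with $P\{R_j\le\varepsilon\}>1-\beta$, then a large $n$, and then the $a_i$.

Let $Q_0,\dots,Q_k\in A\cap V$, and put $I_l=\{i\le n:\operatorname{dist}(\theta(Q_l),S_i)\le\varepsilon\}$. Suppose that these sets are disjoint. Then for some $l$,

$$\sum_{i\le n,\ i\notin I_l}Q_l(E_i)\ \ge\sum_{i\le n,\ i\notin I_l}a_i^+\ \ge\ \frac{k}{k+1}\sum_{i\le n}a_i^+\ >\ 1-\gamma .$$

The $j$th rule misses $\theta(Q_l)$ on each $E_i$ in the first sum, which contradicts $Q_l\in A$. Hence two of the $I_l$ meet, and the corresponding values of $\theta$ are within $3\varepsilon$.

A maximal subset of $\theta(A\cap V)$ with mutual distances greater than $3\varepsilon$ therefore has at most $k$ points. The balls of radius $3\varepsilon$ about them cover $\theta(A\cap V)$. ∎

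The next lemma is a form of the separation theorem of Le Cam and Kraft [13].

**LEMMA 2.3.** *Assume* (M1)*, and let $Q\in\mathcal P$ and $A\subset\mathcal P$.*

(i) *If $Q\in\operatorname{cl}A$, then for each $n$ the law $Q^n$ is a total variation limit of finite mixtures of laws $P^n$, $P\in A$.*

(ii) *If $Q\notin\operatorname{cl}A$, the total variation distance from $Q^n$ to the set of these mixtures tends to 1.*

PROOF. If (i) failed, the Hahn–Banach theorem in $L^1(\mu^n)$ would give a test with $Q[\varphi]>\sup_AP[\varphi]$, and hence a neighbourhood of $Q$ missing $A$.

For (ii), take a basic neighbourhood $\bigcap_i\{P[\varphi_i]>a_i\}$ of $Q$ missing $A$. Consider the event that, for each $i$, the block average of $\varphi_i$ exceeds $(a_i+Q[\varphi_i])/2$. By Chebyshev's inequality its probability tends to 1 under $Q$, and to 0 uniformly on $A$. ∎

We call $Q\in\mathcal P$ a *witness* for $A\subset\mathcal P$ if

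$$Q\in\operatorname{cl}\{P\in A:\rho(\theta(P),\theta(Q))>\varepsilon\}\qquad\text{for some }\varepsilon>0.$$

A witness for a subset of $A$ is a witness for $A$. Under (M2) we write $P_U=\{P_w:w\in U\}$, and a witness for $U$ means one for $P_U$. A *portion* of $K\subset W$ is a nonempty relatively open subset of $K$.

**LEMMA 2.4.** (i) *If $A$ has no witness, then $\theta$ is continuous on $\operatorname{cl}A$.*

(ii) *If 1-regular sets $A_r$ increase to $\mathcal P$, then no $A_r$ has a witness.*

(iii) *If* (M2) *holds and $\theta$ is not piecewise continuous, there is a nonempty closed $K\subset W$ every portion of which has a witness.*

PROOF. (i) Fix $\varepsilon>0$. Each $Q$ has an open neighbourhood $V_Q$ such that $\theta$ is within $\varepsilon$ of $\theta(Q)$ on $A\cap V_Q$. If $Q'\in V_Q\cap\operatorname{cl}A$, then $A$ meets $V_Q\cap V_{Q'}$. Hence $\rho(\theta(Q),\theta(Q'))\le2\varepsilon$.

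(ii) Given $Q$ and $\varepsilon$, take $r'\ge r$ with $Q\in A_{r'}$. Take a basic $V\ni Q$ such that $\theta(A_{r'}\cap V)$ lies in a ball of radius $\varepsilon/2$. Then $\theta$ is within $\varepsilon$ of $\theta(Q)$ on $A_r\cap V$.

(iii) Call a subset of $W$ small if it is covered by countably many sets without witnesses. By separability, the union $O$ of all small open sets is small. By (i), $W$ is not small, so $K=W\setminus O$ is nonempty. If a portion $K\cap G$, with $G$ open, had no witness, then $G\subset(K\cap G)\cup O$ would be small. This would give $G\subset O$, a contradiction. ∎

The following lemma is the main step in passing from tests to confidence sets.

**LEMMA 2.5.** *Assume* (M1) *and* (M2)*. If $\theta$ is not piecewise continuous, there is a closed $C\subset\Theta$ such that $\theta^{-1}(C)$ is not a countable union of closed sets.*

PROOF. Take $K$ from Lemma 2.4. All portions below are portions of $K$. The *value* of a witness $Q$ is $\theta(Q)$.

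*Case 1: for some portion $U$, the values of its witnesses form a finite set $D$.*

We first find a portion $U'\subset U$ such that the closure $C$ of $\{\theta_w:w\in U'\}$ contains no value of a witness for $U'$. If $\theta_w\notin D$ for some $w\in U$, a small neighbourhood of $w$ will do. Otherwise $\theta_w$ is locally constant on $U$, and we take $U'$ on which it is constant. By definition a witness for $U'$ then has a different value.

Suppose that $\theta^{-1}(C)=\bigcup F_r$ with $F_r$ closed. The sets $\{w\in U':P_w\in F_r\}$ are closed in $U'$ and cover it. By Baire's theorem one of them contains a portion. A witness for that portion belongs to $F_r$, so its value lies in $C$. This is a contradiction.

*Case 2: the witnesses of every portion have infinitely many values.*

We construct a countable tree. Each node $t$ receives a portion $U_t$ when it is created. It is later *served*, which means that it receives a law $Q_t\in\mathcal P$ and a number $\varepsilon_t>0$. At each moment there are finitely many nodes, and we put

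$$G=\{w\in K:\rho(\theta_w,\theta(Q_t))>\varepsilon_t\text{ for all nodes }t\text{ served so far}\}.$$

This set is open in $K$ and decreases as the construction proceeds. We maintain the requirements

$$U_t\cap G\ne\emptyset\ \text{ for unserved }t,\qquad Q_t\in\operatorname{cl}P_{U_t\cap G}\ \text{ for served }t. \tag{2.4}$$

*Serving a node $t$.* Call $y\in\Theta$ fatal for another node $t'$ if, for every $\varepsilon>0$, replacing $G$ by

$$G(y,\varepsilon)=\{w\in G:\rho(\theta_w,y)>\varepsilon\}$$

destroys the requirement for $t'$. Each $t'$ has at most one fatal value. Indeed, if $y\ne y'$ and $2\varepsilon<\rho(y,y')$, then $G=G(y,\varepsilon)\cup G(y',\varepsilon)$, and either kind of requirement passes to one of these two sets.

By the hypothesis of Case 2, the portion $U_t\cap G$ has a witness $Q_t$ whose value is fatal for no other node. For all sufficiently small $\varepsilon_t$, the set $G(\theta(Q_t),\varepsilon_t)$ preserves the requirements of the other nodes. By the definition of a witness, it also satisfies the new requirement for $t$. Fix such an $\varepsilon_t$.

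*Branching a served node $t$ at order $n$.* By (2.4) and Lemma 2.3(i), there are $w_1,\dots,w_l\in U_t\cap G$ and convex weights $\lambda_i$ with

$$\Big\|Q_t^n-\sum_i\lambda_iP_{w_i}^n\Big\|\le1/n .$$

For each $i$ create a child of $t$. Its portion is a neighbourhood of $w_i$ in $K$ which has diameter at most $1/n$, has closure inside $U_t\cap G$, and satisfies $\|P_w-P_{w_i}\|\le n^{-2}$ throughout. The new nodes satisfy (2.4). Serve them one at a time.

Begin with a root whose portion is $K$, and serve it. At stage $n=1,2,\dots$, branch at order $n$, one after another, all nodes that exist at the start of the stage.

The resulting tree has the following property.

$$\text{If a closed }F\subset\mathcal P\text{ meets }P_{U_s}\text{ for every child }s\text{ of }t,\text{ then }Q_t\in F. \tag{2.5}$$

Indeed, for every large $n$ the children created at order $n$ provide a mixture of $n$th powers of members of $F$ within $2/n$ of $Q_t^n$. So (2.5) follows from Lemma 2.3(ii).

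Now let $C$ be the closed set

$$C=\{y:\rho(y,\theta(Q_t))\ge\varepsilon_t\text{ for every node }t\},$$

and suppose that $\theta^{-1}(C)=\bigcup_{r\ge1}F_r$ with $F_r$ closed. No $Q_t$ belongs to any $F_r$. By (2.5) there is a branch $t_0,t_1,\dots$ from the root such that $P_{U_{t_r}}\cap F_r=\emptyset$ for every $r\ge1$.

Along this branch the closure of each portion lies in the preceding one, and the diameters tend to zero. By completeness the portions have a common point $w$. Since $P_w$ belongs to no $F_r$, we have $\theta_w\notin C$.

On the other hand, let $t$ be any node. For large $r$ the node $t_r$ was created after $t$ was served, and its portion lay inside the set $G$ of that moment. Hence $\rho(\theta_w,\theta(Q_t))>\varepsilon_t$. As $t$ was arbitrary, $\theta_w\in C$. This contradiction proves the lemma. ∎

For real $\theta$, put $\Delta(P,Q)=\|P-Q\|+|\theta(P)-\theta(Q)|$. The last lemma is the gliding hump argument of the uniform boundedness principle.

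**LEMMA 2.6.** *Assume* (M4)*. If $\mathcal P$ is the union of $\Delta$-closed sets $A_1,A_2,\dots$, then some $A_r$ contains $(1-\lambda)Q+\lambda\mathcal P$ for some $Q\in\mathcal P$ and $\lambda\in(0,1)$.*

PROOF. Suppose not, and let $b\ge1$ bound $\Delta$. Starting from any $Q_0$, choose successively $\lambda_r\in(0,1)$ and $P_r\in\mathcal P$ with

$$Q_r=(1-\lambda_r)Q_{r-1}+\lambda_rP_r\notin A_r .$$

Let $\delta_r>0$ be the $\Delta$-distance from $Q_r$ to $A_r$. Since $\lambda_r$ is chosen before $P_r$, we may require $b\lambda_r\le2^{-r}\min(1,\delta_1,\dots,\delta_{r-1})$.

Put $\pi_r=\prod_{j>r}(1-\lambda_j)$. The countable mixture $Q_\infty=\pi_0Q_0+\sum_r\lambda_r\pi_rP_r$ belongs to $\mathcal P$. For each $r\ge1$ it has the form $\pi_rQ_r+(1-\pi_r)P'$ with $P'\in\mathcal P$. Hence

$$\Delta(Q_\infty,Q_r)\le b\sum_{j>r}\lambda_j<\delta_r .$$

Thus $Q_\infty$ lies in no $A_r$, which is impossible. ∎

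## 3. Main results

The first theorem requires none of (M1)–(M4).

**THEOREM 3.1.** *For each integer $k\ge1$ the following are equivalent.*

(i) *Some procedure has $\liminf_{d\to0}c(d,P)>1/(k+1)$ for every $P\in\mathcal P$.*

(ii) *Condition* (C$_k$) *holds.*

(iii) *Some procedure has $\liminf_{d\to0}c(d,P)\ge1/k$ for every $P\in\mathcal P$.*

*They are also equivalent to* (i) *and* (iii) *with shrinking sequences in place of procedures. Consequently $\alpha^*=1/k$ for the least $k$ satisfying* (C$_k$)*, and $\alpha^*=0$ if there is no such $k$.*

PROOF. Clearly (iii) implies (i), in either version.

Assume (i). Consider the rules with $d=1/j$, or the rules of the shrinking sequence. Let $A_r$ be the set of laws at which the coverage is at least $1/(k+1)+1/r$ for all $j\ge r$. These sets increase to $\mathcal P$, and they are $k$-regular by Lemma 2.2. This gives (ii).

Assume (ii), with sets $A_r$. Given $d$, put $r=\lceil1/d\rceil$. Take a countable cover of $\mathcal P$ by basic sets $V_i$ such that each $\theta(A_r\cap V_i)$ lies in $k$ balls of radius $d$. Run the search of Lemma 2.1 with $\beta=2^{-r}$. It stops a.s. under every $P\in\mathcal P$. Report one of the $k$ balls attached to $V_I$, chosen uniformly at random. Every $P$ belongs to $A_r$ for all small $d$, and then $c(d,P)\ge(1-2^{-r})/k$. This proves (iii).

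To obtain a shrinking sequence, run these searches one after another for $d=1,1/2,1/3,\dots$. At time $n$ report a random ball from the last completed search, or any ball if none is complete. Then $R_n\to0$ a.s. By the Borel–Cantelli lemma, a.s. all but finitely many searches produce $k$ balls whose union contains $\theta(P)$. The lower limit of the coverage is therefore at least $1/k$. ∎

*Remark 3.1.* Let $\theta$ be real and $\alpha^*=1$, and take a procedure whose coverage tends to 1. Let $\xi$ be an independent standard normal variable, and let $\mathrm P\{|\xi|\le D\}=\alpha$. The centre $T(d^2)+d\xi/D$ satisfies (1.1). Hence (1.1) for one $\alpha>1/2$, (1.1) for all $\alpha\in(0,1)$, and $\alpha^*=1$ are equivalent.

We now give the main result. Say that a model admits *guaranteed coverage* if, for each $\alpha<1$, some procedure for that model has $c(d,P)\ge\alpha$ for all $d$ and all its laws $P$.

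**THEOREM 3.2.** *Under* (M1) *the following are equivalent.*

(i) $\alpha^*=1$.

(ii) *$\theta$ is piecewise continuous.*

(iii) *$\mathcal P$ is a countable union of closed submodels, each of which admits guaranteed coverage.*

*Under* (M1) *and* (M2) *they are also equivalent to*

(iv) *$\{P:\theta(P)\in C\}$ is testable for every closed $C\subset\Theta$.*

PROOF. By Theorem 3.1, (i) is equivalent to (C$_1$). Parts (i) and (ii) of Lemma 2.4 show that (C$_1$) implies piecewise continuity.

Conversely, assume (ii), and let $A_r$ be the union of the first $r$ closed sets. Then $A_r$ is closed and $\theta$ is continuous on it. For each $\varepsilon$, every $P\in\mathcal P$ has a basic neighbourhood $V$ such that $\theta(A_r\cap V)$ is empty or lies in a ball of radius $\varepsilon$. By Remark 2.1, countably many of these cover $\mathcal P$. Thus (C$_1$) holds.

For the equivalence of (ii) and (iii), we show that a submodel $F$ admits guaranteed coverage exactly when $\theta$ is continuous on $F$. If $\theta$ is continuous, cover $F$ by countably many basic sets on each of which $\theta|_F$ lies in a ball of radius $d$, and apply Lemma 2.1 with $\beta=1-\alpha$. Conversely, apply Lemma 2.2 to the model $F$ with $\gamma=2/3$. It shows that $F$ is 1-regular in itself, which implies continuity.

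Assume (i). Theorem 3.1 gives a shrinking sequence with coverage tending to 1. Reject $\theta\in C$ when $\operatorname{dist}(T_n,C)>R_n$. If $\theta(P)\in C$, rejection implies failure to cover. If $\theta(P)\notin C$, rejection occurs whenever the ball covers and $2R_n<\operatorname{dist}(\theta(P),C)$. This proves (iv).

Finally, (iv) and (2.1) show that $\theta^{-1}(C)$ is a countable union of closed sets for every closed $C$. Lemma 2.5 then gives (ii). ∎

The reduction to closed submodels also preserves sample sizes, including their leading constants. Let $\nu(d,P)>0$, and suppose that some function $g(d)\to\infty$ satisfies $g(d)/\nu(d,P)\to0$ for every $P$ as $d\to0$. A procedure has *size $\nu$* on $F$ if $N(d)/\nu(d,P)\to1$ in probability for every $P\in F$.

**THEOREM 3.3.** *Assume* (M1)*, let $\nu$ be as above, and let $1/2\le\gamma<1$. The following are equivalent.*

(i) *Some procedure has size $\nu$ on $\mathcal P$ and $\liminf_{d\to0}c(d,P)>\gamma$ for every $P$.*

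(ii) *$\mathcal P$ is a countable union of closed submodels $F_r$, each having a procedure of size $\nu$ on $F_r$ such that $\inf\{c(d,P):P\in F_r,\ d\le d_r\}>\gamma$ for some $d_r>0$.*

PROOF. Assume (i), and put

$$F_r=\{P:c(d,P)\ge\gamma+1/r\text{ for all }d\le1/r\}. \tag{3.1}$$

These sets increase to $\mathcal P$. They are 1-regular by Lemma 2.2, since subsets of 1-regular sets are 1-regular. By Lemma 2.4, $\theta$ is continuous on $\operatorname{cl}F_r$. Now (2.2) shows that $F_r$ is closed, and (ii) follows.

Assume (ii). By Remark 2.1 and Lemma 2.1, each $F_r$ is testable. Take $n=\lceil g(d)\rceil$ observations and apply the $n$th test of each of $F_1,\dots,F_n$. Let $\hat r$ be the first index accepted, or 1 if there is none. With probability tending to 1, $\hat r$ is the least $r$ such that $P\in F_r$.

On the subsequent observations, run the procedure for $F_{\hat r}$. On the same observations, run the search of Lemma 2.1 for $O=\mathcal P\setminus F_{\hat r}$ with $\beta=d$. Stop when either of them stops, and report an arbitrary centre if the search stops first.

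If $P\notin F_{\hat r}$, the search stops a.s. If $P\in F_{\hat r}$, the procedure stops a.s., and the search interrupts it with probability at most $d$. So we have a procedure for $\mathcal P$. Its coverage and size are as required, because $g(d)/\nu(d,P)\to0$. ∎

For affine parameters the intermediate levels disappear, and a single hypothesis replaces the family in Theorem 3.2(iv).

**THEOREM 3.4.** *Assume* (M1)*,* (M2) *and* (M3)*. The following are equivalent.*

(i) $\alpha^*>0$.

(ii) $\alpha^*=1$.

(iii) *$\{P:\theta(P)=y_0\}$ is testable for at least one interior point $y_0$ of $\theta(\mathcal P)$.*

PROOF. Statement (ii) implies (i) trivially, and it implies (iii) by Theorem 3.2.

For the other implications we use the continuity of $P\mapsto\lambda P+(1-\lambda)Q$, for fixed $Q$ and $\lambda$. It holds because $(\lambda P+(1-\lambda)Q)[\varphi]=P[\varphi']$, where $\varphi'$ is the conditional mean of $\varphi$ when each observation is replaced, with probability $1-\lambda$, by a draw from $Q$.

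*(iii) implies (ii).* Choose $a>0$ and laws $P_\pm$ with $\theta(P_\pm)=y_0\pm a$. For real $y$, put $\lambda(y)=a/(a+|y-y_0|)$ and

$$M(P,y)=\lambda(y)P+(1-\lambda(y))P_\mp ,$$

using $P_-$ when $y\ge y_0$ and $P_+$ otherwise. Then

$$\theta(M(P,y))-y_0=\lambda(y)\{\theta(P)-y\}.$$

The map $M$ is continuous in $P$. It is also continuous in $y$ for total variation, uniformly in $P$. Hence it is jointly continuous.

By (2.1), $\{\theta=y_0\}$ is an increasing union of closed sets $F_r$. The sets $\{(P,y):|y|\le r,\ M(P,y)\in F_r\}$ are closed, and their union is the graph of $\theta$. Projection along the compact factor $[-r,r]$ is a closed map. So each of these sets projects onto a closed subset of $\mathcal P$ on which $\theta$ is continuous. Theorem 3.2 gives (ii).

*(i) implies (ii).* Choose $k$ with $1/(k+1)<\alpha^*$, and a procedure whose lower limiting coverage exceeds $\gamma=1/(k+1)$ at every law. Define $F_r$ by (3.1). These sets increase to $\mathcal P$. They are $k$-regular by Lemma 2.2 and $\Delta$-closed by (2.2).

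Suppose that (ii) fails. Then $\theta$ is not piecewise continuous, and we take $K$ from Lemma 2.4. Call a witness $Q$ for a portion $U$ *upward* if

$$Q\in\operatorname{cl}\{P_w:w\in U,\ \theta_w>\theta(Q)+\varepsilon\}\quad\text{for some }\varepsilon>0,$$

and define *downward* similarly. Every witness is of one of these kinds. If a portion has no upward witness, then all its subportions have downward ones. Changing the sign of $\theta$ if necessary, we obtain a portion $U$ all of whose subportions have upward witnesses.

Start with $U_1=\dots=U_k=U$, and proceed as follows for $j=0,\dots,k-1$. Given $Q_1,\dots,Q_j$, put

$$L_j=k^{-1}(Q_1+\dots+Q_j+P_{w_{j+1}}+\dots+P_{w_k}).$$

This is a $\Delta$-continuous function on $U_{j+1}\times\dots\times U_k$. By Baire's theorem we can shrink these portions so that all its values lie in a single $F_r$. Then choose an upward witness $Q_{j+1}$ for $U_{j+1}$.

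Finally put $L_k=k^{-1}\sum_iQ_i$. There is now one $r$ such that $L_0,\dots,L_k\in F_r$ for all choices of $w_i$ in the final portions $U_i$. There is also one $\varepsilon$ that serves for all $k$ witnesses.

Let $V\ni L_k$ be basic, with $\theta(F_r\cap V)$ contained in $k$ balls of radius $\varepsilon/(3k)$. Choose $w_k,w_{k-1},\dots,w_1$ in this order. If $L_j\in V$, the continuity of mixing lets us choose $w_j\in U_j$ with $\theta_{w_j}>\theta(Q_j)+\varepsilon$ and $L_{j-1}\in V$.

We obtain $k+1$ laws in $F_r\cap V$ with $\theta(L_{j-1})-\theta(L_j)>\varepsilon/k$ for every $j$. No two of these values lie in the same ball, which is a contradiction. ∎

Under countable mixing, no decomposition of the model is needed.

**THEOREM 3.5.** *Assume* (M4)*.*

(i) *Suppose that a procedure has $\liminf_{d\to0}c(d,P)>\gamma\ge0$ for every $P$. Then there are $Q\in\mathcal P$, $\lambda\in(0,1)$, $d_0>0$ and $\gamma'>\gamma$ such that*

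$$c(d,(1-\lambda)Q+\lambda P)\ge\gamma'\qquad\text{for all }P\in\mathcal P,\ d\le d_0 .$$

*Moreover, another procedure has coverage at least $\gamma'$ for all $P$ and all $d\le d_0$. Its sample size under $P$ is distributed as $N(\lambda d)$ under $(1-\lambda)Q+\lambda P$.*

(ii) *If $\theta$ is not continuous in total variation, every procedure has $\liminf_{d\to0}c(d,P)=0$ for some $P$.*

(iii) *If $\theta$ is continuous in total variation and* (M1) *holds, then $\mathcal P$ admits guaranteed coverage.*

PROOF. (i) The sets (3.1) cover $\mathcal P$ and are $\Delta$-closed by (2.2). Lemma 2.6 gives the first assertion. For the second, replace each observation by a simulated draw from $Q$ with probability $1-\lambda$. Apply the given procedure with half-width $\lambda d$, and report the centre $\{T(\lambda d)-(1-\lambda)\theta(Q)\}/\lambda$.

(ii) Otherwise (i) gives a procedure with $c(d,P)\ge\gamma'>0$ for all $P$ and all small $d$. Since $\theta$ is bounded and discontinuous, there are $P_i\to P$ in total variation with $\theta(P_i)-\theta(P)\to e\ne0$. Applying (2.2) to $(1-s)P+sP_i$, we get

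$$P\{|T(d)-\theta(P)-se|\le d\}\ge\gamma'\qquad\text{for all }s\in[0,1].$$

For small $d$, more than $1/\gamma'$ of these events are disjoint. This is impossible.

(iii) The sets $\{\theta\ge y\}$ and $\{\theta\le y\}$ are convex and closed in total variation. By Lemma 2.3(i) with $n=1$, they are closed. Thus $\theta$ is continuous, and the proof of Theorem 3.2 gives guaranteed coverage. ∎

For example, the densities on the line with $\mathrm E|Z|\le1$ satisfy (M4), and the mean is discontinuous on them. So the conclusion of Chow and Robbins cannot be extended to all laws with a finite mean, by any procedure and at any positive level.

We return to regression, with $Z=(X,Y)\in R^p\times R$ and $\theta=m(x)$. Let $\mathcal E$ be a Banach space of bounded continuous functions on $R^p$ such that $\sup|m|\le C_0\|m\|_{\mathcal E}$ and translations are isometries of $\mathcal E$. Let $\mathcal P(\mathcal E)$ consist of the laws with a joint density and with the following properties:

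- The density of $X$ is continuous and positive at $x$.
- $Y$ is integrable, and $\mathrm E[Y^2\mid X=u]$ is bounded for $u$ near $x$.
- The regression function has a version $m\in\mathcal E$.

For lower bounds we use the laws $P_m$ with densities

$$f_0(u)\,\frac{1+3m(u)y}{2},\qquad u\in R^p,\ |y|\le1, \tag{3.2}$$

where $f_0$ is the standard normal density and $|m|\le1/6$. The regression function of $P_m$ is $m$. As $m$ ranges over a small closed ball $\|m\|_{\mathcal E}\le b$, these laws form a submodel of $\mathcal P(\mathcal E)$ satisfying (M1) and (M4).

**COROLLARY 3.1.** *If the unit ball of $\mathcal E$ is equicontinuous, then* (1.1) *can be achieved on $\mathcal P(\mathcal E)$ for every $\alpha\in(0,1)$. Otherwise every procedure has $\liminf_{d\to0}c(d,P_m)=0$ for some law* (3.2) *with $m\in\mathcal E$.*

PROOF. In the first case choose $0<h\le d$ so that $|m(u)-m(x)|\le d^2\|m\|_{\mathcal E}$ whenever $|u-x|\le h$. Sample until $\lceil d^{-3}\rceil$ design points lie within $h$ of $x$, and average their responses. The error is $O(d^2)+O_P(d^{3/2})=o_P(d)$, and Remark 3.1 applies.

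In the second case, translation invariance gives $g_j$ in the unit ball, $h_j\to0$ and $\varepsilon>0$ with $g_j(x)-g_j(x+h_j)\ge\varepsilon$. Put $m_j=(b/2)\{g_j-g_j(\cdot+h_j)\}$. For every integrable $\chi$,

$$\Big|\int m_j\chi\Big|\le\frac{bC_0}{2}\int|\chi(u)-\chi(u-h_j)|\,du\to0 .$$

Hence the densities of $P_{m_j}$ converge weakly in $L^1$ to that of $P_0$. By Mazur's theorem, some of their convex combinations converge in total variation. On these combinations $\theta\ge b\varepsilon/2$, whereas $\theta(P_0)=0$. Theorem 3.5(ii) completes the proof. ∎

Thus any positive Hölder exponent suffices, while continuity does not. The Sobolev space $W^{p,1}(R^p)$ also falls on the negative side. It embeds in the bounded continuous functions, but the dilates $\psi((u-x)/h)$, $h\le1$, of a smooth bump are bounded in it. In every negative case, the estimator of [9] is strongly consistent at the offending law, by Lemma 2.2 of that paper.

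Next take the space of functions with bounded continuous derivatives up to order two. The laws (3.2) then satisfy the assumptions of Corollary 3.1 of [9]. The sample sizes there have order $d^{-\kappa}$, where $\kappa$ may be any number greater than $2+p/2$. Asking for coverage only at fixed laws does not lower this threshold.

**COROLLARY 3.2.** *For this space $\mathcal E$, suppose that a procedure has $\liminf_{d\to0}c(d,P_m)>0$ whenever $\|m\|_{\mathcal E}\le b$. Then $\liminf_{d\to0}d^{2+p/2}\,\mathrm E[N(d)]>0$ at one of these laws.*

PROOF. By Theorem 3.5(i), the coverage is at least some $\gamma>0$ for all small $d$ throughout an $\mathcal E$-ball in the submodel. Let $m_0$ be its centre. Fix an integer $J>2/\gamma$ and a smooth compactly supported $\psi$ with $\psi(0)=1$. Put

$$m_i(u)=m_0(u)+3id\,\psi((u-x)/h),\qquad i=1,\dots,J,\quad h=C_1d^{1/2}.$$

If $C_1$ is large and $d$ is small, these functions lie in the ball.

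The chi-square divergence of $P_{m_i}$ from $P_{m_0}$ is $O(d^2h^p)=O(d^{2+p/2})$. For a small $c_1>0$ and $n=\lfloor c_1d^{-2-p/2}\rfloor$, we therefore have $\|P_{m_i}^n-P_{m_0}^n\|\le\gamma/4$. Now (2.3) gives $P_{m_0}\{N(d)>n\}\ge\gamma/4$. ∎

The next corollary shows that fully sequential sampling can be necessary even for (1.1).

**COROLLARY 3.3.** *Let $\mathcal P$ consist of the laws* (3.2) *with $m$ continuous and nondecreasing in each coordinate. Then $\mathcal P$ admits guaranteed coverage. However, if a procedure samples in at most $s(d)$ batches, with $s(d)$ nonrandom, then $\liminf_{d\to0}c(d,P)=0$ for some $P\in\mathcal P$.*

PROOF. Conditions (M1) and (M4) hold. The value $m(x)$ lies between the averages of $m$ over $x-[0,h]^p$ and $x+[0,h]^p$. These averages are continuous in total variation and tend to $m(x)$ as $h\to0$. So $\theta$ is continuous in total variation, and Theorem 3.5(iii) applies.

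For a procedure with at most $s(d)$ batches, $N(d)$ is tight uniformly over $\mathcal P$ for each $d$. This follows by induction on the batches from $P_m^n\le(3/2)^nP_0^n$, since each batch size is determined before that batch is drawn.

If the second assertion failed, Theorem 3.5(i) would give a procedure with uniformly tight sample size and coverage at least some $\gamma>0$, for all $P$ and all small $d$. Fix $J>2/\gamma$ distinct numbers in $(-1/6,1/6)$, and a small $d$ less than half their separation. Choose $n$ with $P\{N(d)>n\}\le\gamma/4$ for all $P$.

There are continuous nondecreasing functions of $u_1$ which take these $J$ values at $x$, and which equal $-1/6$ for $u_1\le x_1-h$ and $1/6$ for $u_1\ge x_1+h$. For small $h$ their $n$-sample laws are within $\gamma/4$ of one another. This contradicts (2.3). ∎

Finally, all the intermediate levels of Theorem 3.1 occur in regression, and closed sets cannot be replaced by intervals in Theorem 3.2.

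**PROPOSITION 3.1.** *For each $k\ge2$ there is a regression model, with standard normal design and errors and continuous regression functions, which is compact in total variation, satisfies* (M1) *and* (M2)*, and has $\alpha^*=1/k$ for $m(x)$. For $k=2$, the hypothesis $m(x)\in I$ is testable for every interval $I$.*

PROOF. Give $\{0,1\}^{\mathbb N}$ the product topology and the lexicographic order, and list its eventually zero sequences as $t^1,t^2,\dots$. For $t\ne t^j$, let $n_j(t)$ be the first position at which $t$ and $t^j$ differ. Put $g_j(t)=0$ for $t\le t^j$. For $t>t^j$, let $g_j(t)$ be the member of $\{1,\dots,k-1\}$ congruent to $n_j(t)$ modulo $k-1$.

Let $\psi$ be continuous and supported in the unit ball, with $\psi(0)=1$. Choose $x'$ with $|x'-x|=3$, put $\tau(t)=\sum_i3^{-i}t_i$, and define

$$m_t(u)=\tau(t)\psi(u-x')+\sum_{j:\,t>t^j}2^{-j}g_j(t)\,\psi\big(n_j(t)(u-x)\big).$$

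Each $m_t$ is continuous. The $j$th term of the series is locally constant in $t$ away from $t^j$, and it tends to zero in $L^1$ as $t\to t^j$. The law of $(X,Y)$ is therefore continuous in $t$ for total variation. It determines $\tau(t)$ and hence $t$. By compactness the model is homeomorphic to $\{0,1\}^{\mathbb N}$.

The parameter is the Borel function $\theta(t)=\sum_j2^{-j}g_j(t)$, so (M2) holds by Remark 2.1. It is continuous except at the $t^j$. At $t^j$ the function $\theta-2^{-j}g_j$ is continuous, and $g_j$ takes only $k$ values. Thus the whole model is $k$-regular.

Suppose that sets $A_r$ increase to the model. By Baire's theorem some $A_r$ is dense in a neighbourhood of some $t^j$. Increasing $r$, we may assume that $t^j\in A_r$. For each $v=1,\dots,k-1$, every neighbourhood of $t^j$ contains a nonempty open set on which $g_j=v$. Hence all $k$ numbers $\theta(t^j)+2^{-j}v$, $0\le v<k$, are limits of $\theta$ along sequences in $A_r$ tending to $t^j$. So $A_r$ is not $(k-1)$-regular, and Theorem 3.1 gives $\alpha^*=1/k$.

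For $k=2$, $\theta$ is nondecreasing in $t$ and $\tau$ is strictly increasing. Each hypothesis $\theta\in I$ therefore has the form $\tau\in I'$ for an interval $I'$. A fixed multiple of the average of $Y_i\psi(X_i-x')$ estimates $\tau$ with error $O_P(n^{-1/2})$. Move each endpoint of $I'$ by $n^{-1/3}$, outward if it belongs to $I'$ and inward otherwise. Accepting when the estimate lies in the resulting interval gives a consistent test. ∎

*Remark 3.2.* The general constructions above are existence proofs, and no claim is made about their computational cost. We have not decided whether (iv) of Theorem 3.2 implies (i) without (M1) and (M2).

## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems, *Ann. Math. Statist.*, **27**, 1115–1122.

[2] Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping, arXiv:2609.00717.

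[3] Carroll, R. J. (1976). On sequential density estimation, *Z. Wahrsch. Verw. Gebiete*, **36**, 137–151.

[4] Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean, *Ann. Math. Statist.*, **36**, 457–462.

[5] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing, *Ann. Statist.*, **22**, 106–117.

[6] Ermakov, M. (2017). On consistent hypothesis testing, *J. Math. Sci.*, **225**, 751–769.

[7] Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations, *Ann. Appl. Probab.*, **2**, 180–198.

[8] Hoeffding, W. and Wolfowitz, J. (1958). Distinguishability of sets of distributions, *Ann. Math. Statist.*, **29**, 700–718.

[9] Isogai, E. (1986). Asymptotic consistency of fixed-width sequential confidence intervals for a multiple regression function, *Ann. Inst. Statist. Math.*, **38**, Part A, 69–83.

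[10] Jayne, J. E. and Rogers, C. A. (1982). First level Borel functions and isomorphisms, *J. Math. Pures Appl.*, **61**, 177–205.

[11] Kačena, M., Motto Ros, L. and Semmes, B. (2012). Some observations on "A new proof of a theorem of Jayne and Rogers", *Real Anal. Exchange*, **38**, 121–132.

[12] Kechris, A. S. (1995). *Classical Descriptive Set Theory*, Springer-Verlag, New York.

[13] Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures, *Univ. California Publ. Statist.*, **2**, 125–141.

[14] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates, *Ann. Math. Statist.*, **31**, 140–150.

[15] Pfanzagl, J. (1998). The nonexistence of confidence sets for discontinuous functionals, *J. Statist. Plann. Inference*, **75**, 9–20.

[16] Pitt, L. (1989). Probabilistic inductive inference, *J. Assoc. Comput. Mach.*, **36**, 383–433.

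[17] Singh, R. (1963). Existence of bounded length confidence intervals, *Ann. Math. Statist.*, **34**, 1474–1485.

[18] Wu, C. and Santhanam, N. (2021). Prediction with finitely many errors almost surely, *Proc. 24th International Conference on Artificial Intelligence and Statistics*, PMLR **130**.
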